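\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\deb}{\rightharpoonup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\clom}{\overline{\Omega}}
\newcommand{\leb}{\mathcal{L}^d|_{\clom}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ssum}{\sideset{}{^*}\sum}

\title{Asymptotics of the compliance-location problem: vanishing volume, signed forces, and optimal lattices of small balls in dimensions 8 and 24}
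\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract:} A bounded open set of $\R^d$, $d\ge2$, carries a force $f\in L^2$ and is clamped on $n$ balls of radius $\alpha_nn^{-1/d}$, placed so as to minimize the compliance. Buttazzo, Santambrogio and Varchon found the $\Gamma$-limit for $f\geq0$ and constant $\alpha_n$, in terms of an undetermined function $\theta$. We remove the sign condition and compute the $\Gamma$-limit explicitly when $\alpha_n\to0$, in every regime where the total capacity of the balls has a positive or infinite limit. In dimensions $8$ and $24$ we also determine $\theta$ on an interval $(0,\alpha_0)$: for each sufficiently small fixed radius, the $E_8$ and Leech lattices are asymptotically optimal among all arrangements, and they are the only periodic optimizers up to isometries.

\bigskip
{\bf Math Subject Classification numbers:} 49J45, 49Q10, 35B27, 52C17.

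\section{Introduction}

When many identical resources are placed optimally in a region, one may ask for their limiting density and for the pattern they form on a small scale. The density is usually found by $\Gamma$-convergence, as in \cite{BJR} and \cite{MT} for average distance problems. The pattern enters the limit functional through a cell problem, which can rarely be solved.

For the compliance of a membrane clamped on $n$ balls of radius $\alpha n^{-1/d}$, the $\Gamma$-limit was obtained by Buttazzo, Santambrogio and Varchon \cite{BSV}. Their theorem needs a nonnegative force and a fixed $\alpha>0$, and its integrand involves a function $\theta$ which they compute only for $d=1$. They ask what happens when $\alpha=\alpha_n\to0$. They also conjecture that regular grids are optimal and, as a weaker statement, that the ratio between $\theta$ and the fundamental solution of the Laplacian has a limit at $0$.

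The analysis was later carried over to connected networks \cite{BS}, and to the $p$-compliance of networks and finite sets \cite{Na}. For prescribed holes the behaviour of the solutions is well understood: see \cite{Ha} for expansions on periodic arrays, \cite{CM} for holes of critical size, and \cite{Sa} for general perforations above that size. The optimal density of small traps in a related capture problem is studied in \cite{GK}. Optimal patterns, on the other hand, are known mainly for points interacting in pairs. Cohn, Kumar, Miller, Radchenko and Viazovska \cite{CKMRV} proved the universal optimality of the $E_8$ and Leech lattices, Petrache and Serfaty \cite{PS} deduced that they minimize the Coulomb energy, and the planar analogues appear in \cite{OAI}. Muratov \cite{Mu} passes from point charges to exact crystallization of planar droplets, under a smallness condition which depends on the number of droplets.

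In this paper we improve the theorem of \cite{BSV} in two ways; the statements are in Section \ref{sec2}. First, we allow forces of any sign and we treat $\alpha_n\to0$ (Section \ref{sec3}). If the total capacity of the balls diverges, the limit is $\int f^2/\mu_a$ and the optimal density is proportional to $|f|$. If it has a finite positive limit, we obtain the compliance of a Schr\"odinger operator. The same estimates prove the weaker conjecture (Section \ref{sec4}).

Second, for $d=8$ and $d=24$ we prove the conjecture on regular grids for all sufficiently small $\alpha$ (Section \ref{sec5}). This is the harder part. The compliance is not a sum of pair interactions: the balls exchange charge and polarize one another. Since $\alpha$ is fixed while $n\to\infty$, these effects cannot simply be treated as small errors. We bound their deviation from the lattice value by a small multiple of the slack in the inequalities of \cite{CKMRV}, uniformly in the number of balls. We use the linear programming bound of \cite{CK}, the heat kernel decomposition as in \cite{PS}, and the integral lattice argument of \cite{CE}. Quantitative stability for sphere packings was studied in \cite{BRR}, and the separation of defects from almost crystalline regions is in the spirit of \cite{Th}.

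The threshold on $\alpha$ comes from a compactness argument and is not explicit. Some threshold is necessary, at least for $d=8$ (Remark \ref{cover}). We do not address the optimal pattern in other dimensions.

\section{Locating balls of varying radius}\label{sec2}

Let $d\ge2$, let $\Omega\subset\R^d$ be bounded and open, and let $f\in L^2(\Omega)$. As in \cite{BSV}, $\A(\alpha,n)(\Omega)$ is the class of sets $\Sigma=\clom\cap\bigcup_{i=1}^n\overline{B(x_i,r)}$ with $r=\alpha n^{-1/d}$ and $\dist(x_i,\Omega)<r$. We write $\mu_\Sigma=n^{-1}\sum_i\delta_{x_i}$, a centre outside $\clom$ being replaced by a nearest point of $\clom$. The compliance $\CC(\Sigma,f)$ is $\int fu$, where $u\in H^1_0(\Omega\setminus\Sigma)$ solves $-\Delta u=f$. For every $\kappa>0$,
\begin{equation}\label{var}
\kappa\,\CC(\Sigma,f)=\max\Big\{2\int fv-\kappa^{-1}\int|\nabla v|^2\ :\ v\in H^1_0(\Omega\setminus\Sigma)\Big\}.
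\end{equation}
Given positive sequences $\alpha_n$ and $\kappa_n$, we put $r_n=\alpha_nn^{-1/d}$ and
$$F_n(\mu)=\kappa_n\inf\{\CC(\Sigma,f):\Sigma\in\A(\alpha_n,n)(\Omega),\ \mu_\Sigma=\mu\},\qquad\inf\emptyset=+\infty.$$
These functionals are defined on the probability measures on $\clom$, with the weak* topology. With $I^d=(0,1)^d$ as the domain, define
$$\theta(\alpha)=\liminf_n n^{2/d}\inf\{\CC(\Sigma,1):\Sigma\in\A(\alpha,n)(I^d)\},$$
and let $g_\alpha(t)=t^{-2/d}\theta(\alpha t^{1/d})$, $g_\alpha(0)=+\infty$. If $\mu_a$ is the density of the absolutely continuous part of $\mu$, we set, with $0\cdot\infty=0$,
$$\FF_\alpha(\mu)=\int_\Omega f^2g_\alpha(\mu_a).$$

\begin{teo}[{\cite[Theorem 2.2 and Section 4]{BSV}}]\label{old}
If $f\ge0$, $\alpha_n=\alpha>0$ and $\kappa_n=n^{2/d}$, then $F_n$ $\Gamma$-converges to $\FF_\alpha$. The function $\theta$ is continuous and nonincreasing, and $g_\alpha$ is convex.
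\end{teo}

Let $B_r=B(0,r)$ and $\omega_d=|B_1|$. The fundamental solution is $G(x)=G(|x|)$, where
$$G(r)=\frac{r^{2-d}}{d(d-2)\omega_d}\quad(d\ge3),\qquad G(r)=\frac1{2\pi}\log\frac1r\quad(d=2).$$
Our first result is the following.

\begin{teo}\label{main}
Let $f\in L^2(\Omega)$ have any sign.
\begin{enumerate}
\item[(i)] If $\alpha_n\to\alpha\in(0,\infty)$ and $\kappa_n=n^{2/d}$, then $F_n$ $\Gamma$-converges to $\FF_\alpha$.
\item[(ii)] If $\alpha_n\to0$, $\kappa_n=n^{2/d}/G(\alpha_n)$ and $1/\kappa_n\to\lambda\in[0,\infty)$, then $F_n$ $\Gamma$-converges to
$$\EE_\lambda(\mu)=\sup_{\phi\in C_c^\infty(\Omega)}\Big\{2\int f\phi-\lambda\int|\nabla\phi|^2-\int\phi^2\,d\mu\Big\}.$$
Moreover $\EE_0(\mu)=\int_\Omega f^2/\mu_a$.
\end{enumerate}
\end{teo}

In (ii), $\kappa_n$ plays the role of the total capacity of the balls. Up to subsequences only two degenerate cases remain. If $\alpha_n\to\infty$, the balls can cover $\Omega$. If $\alpha_n\to0$ and $\kappa_n\to0$, the compliance tends to that of the unperforated domain wherever the balls are placed, by \eqref{z} and \eqref{prod} below.

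By the general theory, the minimum values converge and the measures associated with optimal sets accumulate only at minimizers of the limit. In case (ii) this gives the following.
\begin{itemize}
\item If $\lambda=0$ and $f\not\equiv0$, the Cauchy--Schwarz inequality shows that the only minimizer has density $|f|/\|f\|_{L^1}$. Hence the optimal centres converge to this density, and the minimal compliance is asymptotic to $n^{-2/d}G(\alpha_n)\|f\|_{L^1}^2$.
\item If $\lambda>0$, the limit is an optimal potential problem of the kind studied in \cite{BGRV}.
\end{itemize}

To state the second result, call \emph{periodic set} a nonempty locally finite $X\subset\R^d$ which is invariant under a lattice $\Pi$. We write $\av{\cdot}$ for the mean over $\R^d/\Pi$, and $\sum^*_{x\in X}$ for the sum over $X/\Pi$ divided by the covolume of $\Pi$. The density of $X$ is $\sum^*_{x\in X}1$. Put
$$\JJ(v)=\av{2v-|\nabla v|^2},\qquad\tau(\alpha,X)=\max\{\JJ(v):v\in H^1(\R^d/\Pi),\ v=0\text{ on }X+B_\alpha\}.$$
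This is the compliance per unit volume under a unit force. The maximizer is unique, so $\tau$ does not depend on the choice of $\Pi$.

For $d=8$ or $24$, let $\Lambda$ be the $E_8$ or the Leech lattice, of covolume one. The lengths of its nonzero vectors form the set $\RR=\{\sqrt{2k}:k\ge k_0\}$, with $k_0=1$ or $2$ respectively. Let $\zeta_\Lambda(s)$ be the analytic continuation of $\sum_{a\in\Lambda\setminus\{0\}}|a|^{-2s}$.

\begin{teo}\label{cryst}
Let $d\in\{8,24\}$. There is $\alpha_0>0$ such that the following hold for $0<\alpha<\alpha_0$.
\begin{enumerate}
\item[(a)] Every periodic set $X$ of density at most one satisfies $\tau(\alpha,X)\ge\tau(\alpha,\Lambda)$, with equality only if $X$ is isometric to $\Lambda$.
\item[(b)] $\theta(\alpha)=\tau(\alpha,\Lambda)$. With $N=22$ for $d=8$ and $N=46$ for $d=24$, this value is
\begin{equation}\label{exp}
\tau(\alpha,\Lambda)=\frac{\alpha^{2-d}+\zeta_\Lambda(\frac d2-1)}{d(d-2)\omega_d}+\frac{\alpha^2}{d}-\frac{\omega_d\,\alpha^{d+2}}{d(d+2)}+O(\alpha^N).
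\end{equation}
\item[(c)] Let $\Sigma_n\in\A(\alpha,n)(I^d)$ satisfy $n^{2/d}\CC(\Sigma_n,1)\to\theta(\alpha)$, and let $\ve,R>0$, $R\notin\RR$. For all but $o(n)$ centres $x_i$ there is $Q\in O(d)$ such that the points $n^{1/d}(x_j-x_i)$ lying in $B_R$ can be matched one to one with those of $Q\Lambda\cap B_R$, with errors less than $\ve$.
\end{enumerate}
\end{teo}

For instance, $\zeta_{E_8}(s)=240\cdot2^{-s}\zeta(s)\zeta(s-3)$, so for $d=8$
$$\theta(\alpha)=\frac{\alpha^{-6}-15\zeta(3)}{2\pi^4}+\frac{\alpha^2}8-\frac{\pi^4\alpha^{10}}{1920}+O(\alpha^{22}).$$

\begin{rem}\label{cover}
The lattice $A_8^*$, scaled to covolume one, has covering radius $3^{1/8}\sqrt{20/27}<1$, while that of $E_8$ is $1$ (see \cite{CS}). For $\alpha$ strictly between these numbers, $\tau(\alpha,A_8^*)=0<\tau(\alpha,E_8)$. So Theorem \ref{cryst} cannot hold for all radii.
\end{rem}

It is observed in \cite{BSV} that strict convexity of $g_\alpha$ would make the limit density unique. We obtain enough of it for bounded forces.

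\begin{cor}
Let $d\in\{8,24\}$ and $f\in L^\infty(\Omega)$, $f\not\equiv0$. If $\alpha$ is small enough, depending on $f$, then $\FF_\alpha$ has a unique minimizer.
\end{cor}
\begin{proof}
We have $g_\alpha(t)=\alpha^2g_1(\alpha^dt)$. Let $t_0=\alpha_0^d/2$. On $(0,2t_0)$ the function $g_1$ is convex, analytic (Theorem \ref{cryst} and Proposition \ref{cell}) and unbounded at $0$. Hence it is strictly convex there, and $g_1'(0^+)=-\infty$.

Fix $\delta>0$ with $|\{|f|>\delta\}|>\delta$, and let $\mu$ be a minimizer. The set $\{|f|>\delta,\ \mu_a<1/\delta\}$ has positive measure. Spreading a small mass $m$ uniformly on it lowers $\FF_\alpha$ by at least $m\alpha^{d+2}\delta^2|g_1'(2\alpha^d/\delta)|$. Taking this mass from the singular part, from $\{f=0\}$, or from the excess $(\mu_a-t_0\alpha^{-d})^+$ costs at most $m\alpha^{d+2}\|f\|_\infty^2|g_1'(t_0)|$, which is less if $\alpha$ is small. Thus every minimizer is absolutely continuous, vanishes on $\{f=0\}$ and satisfies $\alpha^d\mu_a\le t_0$. Strict convexity gives uniqueness.
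\end{proof}

\section{Proof of the $\Gamma$-convergence}\label{sec3}

Let $F^-$ and $F^+$ be the $\Gamma$-$\liminf$ and $\Gamma$-$\limsup$ of $F_n$. To \emph{fill} a family of closed cubic cells means to put a ball of radius $r_n$ at the centre of each cell meeting $\clom$. If such a ball misses $\Omega$, we move its centre to a point of $\clom$ in the cell. In both cases the admissible functions in \eqref{var}, extended by zero, vanish on the central ball of the cell.

\begin{prop}
In case (i) of Theorem \ref{main}, $F^+\le\FF_\alpha\le F^-$.
\end{prop}
\begin{proof}
Replacing $v$ by $|v|$ in \eqref{var} gives $\CC(\Sigma,f)\le\CC(\Sigma,|f|)$, and enlarging the balls lowers the compliance. So Theorem \ref{old} gives $F^+\le\FF_{\alpha'}$ for all $\alpha'<\alpha$. Proposition \ref{small}, whose proof does not use the present one, implies $g_{\alpha/2}\le C(1+g_\alpha)$. Dominated convergence then yields $F^+\le\FF_\alpha$.

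Now let $\mu_{\Sigma_n}\deb\mu$. Following \cite{MT,BSV}, we enlarge $\Sigma_n$ to a set $\Sigma_n'$ by filling a grid of side $(\ve n)^{-1/d}$. This set has $n'$ balls, where $n'/n\to m=1+\ve|\clom|$, and $\mu_{\Sigma_n'}\deb(\mu+\ve\leb)/m$. For $\alpha'>\alpha$ and large $n$ we have $r_n\le\alpha'(m/n')^{1/d}$. Theorem \ref{old}, with parameter $\alpha'm^{1/d}$, gives
\begin{equation}\label{abs}
\liminf_nn^{2/d}\CC(\Sigma_n',|f|)\ge\int_\Omega f^2g_{\alpha'}(\mu_a+\ve).
\end{equation}
Let $v_n$ be the maximizer in \eqref{var} for $\Sigma_n'$, $|f|$ and $\kappa=n^{2/d}$. It vanishes on a fixed fraction of each cell, so the Poincar\'e inequality gives
$$\|v_n\|_2^2\le C_\ve n^{-2/d}\|\nabla v_n\|_2^2=C_\ve\int|f|v_n.$$
Hence $\|v_n\|_2+n^{-1/d}\|\nabla v_n\|_2\le C_\ve$. For $\phi\in C_c^\infty(\Omega)$ with $|\phi|\le1$, the test function $\phi v_n$ gives
$$n^{2/d}\CC(\Sigma_n,f)\ge n^{2/d}\CC(\Sigma_n',|f|)-C_\ve\big\|\phi f-|f|\big\|_2-o(1).$$
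We use \eqref{abs}, let $\phi\to\operatorname{sign}f$ a.e., and then let $\alpha'\downarrow\alpha$, $\ve\downarrow0$ by monotone convergence.
\end{proof}

For case (ii) we use capacitary test functions, as in \cite{CM}. Taking their minimum makes any separation of the balls unnecessary.

\begin{prop}
In case (ii) of Theorem \ref{main}, $F^-\ge\EE_\lambda$. Moreover $\EE_0(\mu)=\int_\Omega f^2/\mu_a$.
\end{prop}
\begin{proof}
Let $\Sigma_n$ have centres $x_i$, with $\mu_{\Sigma_n}\deb\mu$. Put $A_n=G(\alpha_n)-G(1)$ and
$$\psi_n(x)=\min\Big\{1,\frac{(G(\alpha_n)-G(n^{1/d}x))^+}{A_n}\Big\},\qquad z_n=\min_i\psi_n(\cdot-x_i).$$
Then $z_n=0$ on $\Sigma_n$, $\psi_n=1$ outside $B_{n^{-1/d}}$, and
\begin{equation}\label{z}
\int(1-z_n)\le\frac C{A_n},\qquad|\nabla z_n|^2\le\sum_i|\nabla\psi_n(\cdot-x_i)|^2,\qquad\int|\nabla\psi_n|^2=\frac{n^{2/d}}{nA_n}.
\end{equation}
For $\phi\in C_c^\infty(\Omega)$, an integration by parts gives
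\begin{equation}\label{prod}
\int|\nabla(\phi z_n)|^2=\int\phi^2|\nabla z_n|^2-\int z_n^2\,\phi\Delta\phi .
\end{equation}
Since $A_n\sim G(\alpha_n)\to\infty$, we get $z_n\to1$ in $L^2(\Omega)$ and
$$\limsup_n\kappa_n^{-1}\int|\nabla(\phi z_n)|^2\le\int\phi^2d\mu+\lambda\int|\nabla\phi|^2.$$
Testing \eqref{var} with $\phi z_n$ proves $F^-\ge\EE_\lambda$.

The inequality $\EE_0(\mu)\le\int f^2/\mu_a$ follows from a pointwise estimate. Conversely, $C_c^\infty(\Omega)$ is dense in $L^2(\Omega,\mathcal L^d+\mu)$. We may therefore take $\phi=f/(\mu_a+\ve)$, redefined as zero on a null set carrying the singular part of $\mu$. This gives $\EE_0(\mu)\ge\int f^2/(\mu_a+\ve)$, and we let $\ve\to0$.
\end{proof}

The functional $\EE_\lambda$ makes sense on all finite nonnegative measures. It is nonincreasing, and
\begin{equation}\label{hom}
\EE_\lambda(t\mu)\le t^{-1}\EE_\lambda(\mu)\qquad(0<t\le1).
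\end{equation}
The upper bound relies on a vector field in the cube $Q=(-\frac12,\frac12)^d$. Let $h$ be a $\Z^d$-periodic solution of $-\Delta h=\sum_{a\in\Z^d}\delta_a-1$. Then $h-G$ is smooth on $\overline Q$, and by symmetry the normal derivative of $h$ vanishes on $\partial Q$. For $0<\beta<1/2$ put $Z_\beta=-1_{Q\setminus B_\beta}\nabla h$. For all $v\in H^1(Q)$ vanishing on $B_\beta$,
\begin{equation}\label{Z}
\int_QZ_\beta\cdot\nabla v=\int_Qv,\qquad\int_Q|Z_\beta|^2=G(\beta)+O(1),\qquad\int_Q|Z_\beta|\le C.
\end{equation}

\begin{prop}\label{step}
In case (ii), let $\mu=\rho\,\leb$ be a probability measure, where $\rho$ is a positive constant $\rho_j$ on each cube $Q_j$ of a finite grid covering a neighbourhood of $\clom$. Then $F^+(\mu)\le\EE_\lambda(\mu)$.
\end{prop}
\begin{proof}
Fix $0<t<1$. Divide each $Q_j$ into equal cells of side $\ell\sim(tn\rho_j)^{-1/d}$ and fill them. The counting measure of the centres, divided by $n$, tends to $t\mu$. We add further balls to obtain $\Sigma_n\in\A(\alpha_n,n)(\Omega)$ with $\mu_{\Sigma_n}\deb\mu$.

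On a filled cell of centre $x_0$ set $Z^n(x)=\ell Z_{r_n/\ell}((x-x_0)/\ell)$. By \eqref{Z}, $Z^n\to0$ in $L^1$, and on each cell $\int Z^n\cdot\nabla v=\int v$ for all $v\in H^1_0(\Omega\setminus\Sigma_n)$. The mean of $\kappa_n|Z^n|^2$ on a cell of $Q_j$ is
$$\kappa_n\ell^2\big(G(r_n/\ell)+O(1)\big)\to\frac1{t\rho_j}.$$
These facts bound the mean of $v$ on each cell in terms of $\nabla v$. Together with the Poincar\'e--Wirtinger inequality and $\kappa_n\ell^2\to0$, they give $\|v\|_2^2\le C\kappa_n^{-1}\|\nabla v\|_2^2$.

The maximizers $v_n$ in \eqref{var} satisfy $\kappa_n^{-1}\|\nabla v_n\|_2^2=\int fv_n$. So they are bounded in $L^2$, and in $H^1_0(\Omega)$ if $\lambda>0$. Along a subsequence realizing the upper limit of $\kappa_n\CC(\Sigma_n,f)$, let $v$ be their weak limit.

Take a function $\phi$ and a vector field $\Psi$ in $C_c^\infty(\Omega)$, with $\Psi=0$ if $\lambda=0$. We have
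$$\int\phi Z^n\cdot\nabla v_n=\int\phi v_n-\int v_nZ^n\cdot\nabla\phi\to\int\phi v.$$
Indeed, if $\lambda=0$ then $Z^n\to0$ in $L^2$, while if $\lambda>0$ then $Z^n\deb0$ and $v_n\to v$ in $L^2$. With $S_n=\kappa_n^{-1}\Psi+\phi Z^n$ it follows that
\begin{align*}
\kappa_n^{-1}\int|\nabla v_n|^2&\ge2\int S_n\cdot\nabla v_n-\kappa_n\int|S_n|^2\\
&\to\lambda\int(2\Psi\cdot\nabla v-|\Psi|^2)+\int\Big(2\phi v-\frac{\phi^2}{t\rho}\Big),
\end{align*}
the terms containing $\lambda$ being absent when $\lambda=0$. Optimizing in $\Psi$ and $\phi$,
$$\limsup_n\kappa_n\CC(\Sigma_n,f)\le2\int fv-\lambda\int|\nabla v|^2-t\int\rho v^2\le\EE_\lambda(t\mu).$$
We conclude by \eqref{hom}, letting $t\to1$.
\end{proof}

\begin{prop}
In case (ii), $F^+(\mu)\le\EE_\lambda(\mu)$ for every probability measure $\mu$ on $\clom$.
\end{prop}
\begin{proof}
The functional $F^+$ is lower semicontinuous. By uniform approximation and \eqref{hom}, Proposition \ref{step} extends to positive continuous densities. Moving the mass on $\partial\Omega$ slightly inside does not increase $\EE_\lambda$, so we may assume $\mu(\Omega)=1$.

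For a compact $K\subset\Omega$ and even mollifiers $\eta_k$, put $\nu=(\ve+\eta_k*\mu|_K)\leb$. Let $k\to\infty$, $K\uparrow\Omega$ and $\ve\to0$, in this order. Then $\nu\deb\mu$, and by \eqref{hom} normalizing $\nu$ has no effect in the limit. It remains to show $\limsup\EE_\lambda(\nu)\le\EE_\lambda(\mu)$. For $\lambda=0$ this follows by dominated convergence, as $\eta_k*\mu|_K\to\mu_a1_K$ a.e.

For $\lambda>0$, only the $\phi$ in a fixed bounded subset of $H^1_0(\Omega)$ matter in the supremum. Take $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $K$, and set $\tilde\phi=\phi+\chi(\eta_k*\phi-\phi)$. Uniformly in $\phi$ we have $\|\eta_k*\phi-\phi\|_2\to0$ and, by Jensen's inequality,
$$\int_K\tilde\phi^2d\mu\le\int\phi^2d\nu,\qquad\int|\nabla\tilde\phi|^2\le\int(1-\chi+\eta_k*\chi)|\nabla\phi|^2+o(1)=\int|\nabla\phi|^2+o(1).$$
Hence $\limsup_k\EE_\lambda(\nu)\le\EE_\lambda(\mu|_K)$.

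Finally, the supremum is unchanged if we allow Lipschitz functions with compact support. Truncating at the levels $\pm M$ gives
$$\EE_\lambda(\mu|_K)\le\EE_\lambda(\mu)+M^2\mu(\Omega\setminus K)+2\|f\|_2\sup_\phi\|(|\phi|-M)^+\|_2 .$$
We let $K\uparrow\Omega$ and then $M\to\infty$. The last term tends to zero by the Sobolev inequality.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{The function $\theta$ near the origin}\label{sec4}

The estimates of \cite{BSV} bound $\theta$ above and below with different leading constants. The next statement shows that their lower constant is the right one, and proves their weaker conjecture.

\begin{prop}\label{small}
For every $d\ge2$, $\theta(\alpha)=G(\alpha)+O(1)$ as $\alpha\to0$.
\end{prop}
\begin{proof}
Let $A=G(\alpha)-G(1)$ and $\phi\in C_c^\infty(I^d)$, $0\le\phi\le A$. Using \eqref{var}, \eqref{z} and \eqref{prod} with $\alpha_n=\alpha$, we get $\theta(\alpha)\ge2\int\phi-C-A$. Letting $\phi\uparrow A$ gives $\theta(\alpha)\ge A-C$.

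Conversely, for $n=k^d$ fill the $n$ cells of side $1/k$ of $I^d$, and define $Z^n$ as in Proposition \ref{step}. The solution $u$ satisfies $\int|\nabla u|^2=\int u=\int Z^n\cdot\nabla u$. Hence $\int u\le\int|Z^n|^2=n^{-2/d}(G(\alpha)+O(1))$.
\end{proof}

From now on $d\in\{8,24\}$. We use the following classical facts \cite{CS}. Up to isometry, $E_8$ is the only even unimodular lattice in $\R^8$, and the Leech lattice is the only one in $\R^{24}$ with no vector of length $\sqrt2$. The covering radius of $\Lambda$ is at most $\sqrt2$. The finite group $\GG\subset O(d)$ of automorphisms of $\Lambda$ contains $-I$, and only scalar matrices commute with it. Its nonconstant invariant homogeneous harmonic polynomials have degree at least $8$ for $d=8$ and at least $12$ for $d=24$ (see also \cite{HS}); this last fact is needed only for the value of $N$.

We identify a discrete set with its counting measure in convolutions. Let $\nu_\alpha$ be the uniform probability measure on $\partial B_\alpha$ and $k_\alpha=(G-G(\alpha))^+$, so that
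$$-\Delta k_\alpha=\delta_0-\nu_\alpha,\qquad\int k_\alpha=\frac{\alpha^2}{2d}.$$
Let $p_t$ be the heat kernel. We now denote by $h=\int_0^\infty(p_t*\Lambda-1)\,dt$ the $\Lambda$-periodic Green function with zero mean, and we put $h_\alpha=h-k_\alpha*\Lambda$. The Mellin representation of $\zeta_\Lambda$ in its critical strip gives
$$W:=(h-G)(0)=\int_0^\infty\Big(\sum_{a\in\Lambda\setminus\{0\}}p_t(a)-1\Big)dt=\frac{\zeta_\Lambda(\frac d2-1)}{d(d-2)\omega_d}.$$
Fix a radial $\chi_1\in C_c^\infty(B_2;[0,1])$ equal to $1$ near $\overline{B_1}$, and put $\chi_r=\chi_1(\cdot/r)$. For $\Lambda$-periodic $w$ set
$$[w]=\|w\|_\infty+\av{|\nabla w|^2}^{1/2}+\|w\|_{C^4(\{\dist(\cdot,\Lambda)\ge1/8\})}.$$

\begin{prop}\label{cell}
For $0<\alpha<1/32$, the maximizer defining $\tau(\alpha,\Lambda)$ is
$$u_\Lambda=G(\alpha)+W-h_\alpha+w_0,$$
where $w_0$ is $\GG$-invariant and $[w_0]\le C\alpha^2$. On this interval $\tau(\cdot,\Lambda)$ is real analytic and satisfies \eqref{exp}.
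\end{prop}
\begin{proof}
Define $w_0$ by the formula. It is $\GG$-invariant and harmonic outside the balls. On $B_\alpha$ it equals $h-G-W=|x|^2/(2d)+\mathcal H$, where $\mathcal H$ is harmonic in $B_1$, $\GG$-invariant, independent of $\alpha$ and zero at the origin. Thus $\mathcal H$ vanishes to order at least $8$, respectively $12$.

Comparing $w_0$ outside the balls with $\alpha^2/(2d)+(\chi_\alpha\mathcal H)*\Lambda$ shows that its Dirichlet energy there is $O(\alpha^N)$ per cell. Since $\int_{B_\alpha}x\cdot\nabla\mathcal H=0$, we obtain
$$\av{|\nabla w_0|^2}=\frac{\omega_d\alpha^{d+2}}{d(d+2)}+O(\alpha^N).$$
The maximum principle and interior estimates now give $[w_0]\le C\alpha^2$.

Next, $\av{\nabla u_\Lambda\cdot\nabla w_0}=0$, so $\tau(\alpha,\Lambda)=\av{|\nabla u_\Lambda|^2}=\av{|\nabla h_\alpha|^2}-\av{|\nabla w_0|^2}$. As $-\Delta h_\alpha=\nu_\alpha*\Lambda-1$,
$$\av{|\nabla h_\alpha|^2}=\int h_\alpha\,d\nu_\alpha-\av{h_\alpha}=G(\alpha)+W+\frac{\alpha^2}{d},$$
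which proves \eqref{exp}.

Finally, consider the periodic diffeomorphism given near $0$ by $x\mapsto x+t\chi_{1/8}(x)x$, for small $t$. It turns the problem with radius $(1+t)\alpha$ into a coercive problem on a fixed domain, whose coefficients are analytic in $t$ with values in $L^\infty$. This gives analyticity.
\end{proof}

\section{The cases of dimension 8 and 24}\label{sec5}

In this section $C$ and the constants in $O(\cdot)$ depend only on $d$ and on auxiliary objects fixed once and for all. Any other dependence is shown by subscripts. No constant depends on the period lattice.

We need the following result.

\begin{teo}[{\cite[Theorem 1.9, Sections 1.5 and 6]{CKMRV}}]\label{magic}
The map sending a radial Schwartz function $p$ to the values of $p,p',\hat p,\hat p'$ on $\RR$ is an isomorphism onto the quadruples of rapidly decreasing sequences. Let $\mathcal Ip$ be the radial Schwartz function with data $(p,p',0,0)$. If $p(x)=e^{-c|x|^2}$ with $c>0$, then $\mathcal Ip\le p$ and $\widehat{\mathcal Ip}\ge0$ on $\R^d$.
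\end{teo}

By the open mapping theorem $\mathcal I$ is continuous. Put
$$\varphi_t=\mathcal Ip_t,\qquad\varphi=\int_1^2\varphi_t\,dt,\qquad\sigma=\int_1^2(p_t-\varphi_t)\,dt\ge0.$$

\begin{lem}\label{strict}
We have $\hat\varphi(0)>0$. For every $L>0$ there is $c_L>0$ such that $\sigma(x)\ge c_L\dist(|x|,\RR)^2$ for $|x|\le L$.
\end{lem}
\begin{proof}
By Poisson summation $\hat\varphi_t(0)=\varphi_t(0)+\sum_{a\in\Lambda\setminus\{0\}}p_t(a)$, and $\varphi_t(0)=\int\hat\varphi_t\ge0$. This proves the first claim.

Suppose that $\sigma(r)=0$ for some $r\geq0$ outside $\RR$. Then the continuous functional $p\mapsto(p-\mathcal Ip)(r)$ vanishes on $p_t$ for all $t\in[1,2]$. Differentiating in $t$, it vanishes on all the functions $|x|^{2k}p_{3/2}$, whose span is dense among radial Schwartz functions. But it does not vanish on a bump at $r$ supported away from $\RR$, a contradiction. The same argument for $p\mapsto(p-\mathcal Ip)''(r)$, which is nonnegative on Gaussians when $r\in\RR$, shows that $\sigma''>0$ on $\RR$.
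\end{proof}

Fix an even Schwartz function $\eta\ge0$ with $\eta(0)>0$ and $\int\eta=1$, such that $\hat\eta$ has compact support in $B_1\cap\{\hat\varphi>0\}$. For a periodic set $Y$ of density $\rho\le1$, define the pair energy and the \emph{defect} by
$$E_V(Y)=\ssum_{x\in Y}\ \sum_{y\in Y\setminus\{x\}}V(x-y),\qquad D=D(Y)=1-\rho+E_\sigma(Y)+\av{|\eta*Y-1|^2}.$$

\begin{lem}\label{lp}
There is $c_0>0$ such that, for all $T\ge1$ and $V=\int_0^{2T}p_t\,dt$,
$$E_V(Y)\ge E_V(\Lambda)+c_0D-C_T(1-\rho).$$
\end{lem}
\begin{proof}
Let $\hat Y(\xi)=\sum^*_{x\in Y}e^{-2\pi i\xi\cdot x}$, for $\xi$ in the dual of the period lattice. Poisson summation gives
$$E_{p_t}(Y)=E_{p_t-\varphi_t}(Y)+\sum_{\xi\ne0}\hat\varphi_t(\xi)|\hat Y(\xi)|^2+\rho^2\hat\varphi_t(0)-\rho\varphi_t(0).$$
The last two terms add up to at least $E_{p_t}(\Lambda)-2(1-\rho)\hat\varphi_t(0)$. Here $\hat\varphi_t(0)$ is bounded on $(0,2T]$, because the data of $\varphi_t$ tend to zero as $t\to0$. We integrate in $t$, keeping the first two terms, which are nonnegative, only for $t\in[1,2]$. It remains to note that $|\hat\eta|^2\le C\hat\varphi$ and
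$$\av{|\eta*Y-1|^2}=(1-\rho)^2+\sum_{\xi\ne0}|\hat\eta(\xi)|^2|\hat Y(\xi)|^2.\qedhere$$
\end{proof}

Our next step is to show that $D$ controls the local distance from $\Lambda$. Fix a basis $b_1,\dots,b_d$ of $\Lambda$, and let $R>2\max_j|b_j|+5$, $R\notin\RR$. For $x\in Y$ put
$$e(x)=\min_{Q,\phi}\ \max_{a\in\Lambda\cap B_R}|\phi(a)-x-Qa|.$$
Here $Q\in O(d)$, and $\phi$ runs over the bijections $\Lambda\cap B_R\to Y\cap B(x,R)$ with $\phi(0)=x$. If there is none, $e(x)=+\infty$.

\begin{lem}\label{local}
We have $\sum^*_{x\in Y}\min\{e(x),1\}^2\le C_RD$. If $D=0$, then $Y$ is isometric to $\Lambda$.
\end{lem}
\begin{proof}
Call $x\in Y$ \emph{isolated} if its distance from all other points of $Y$ is at least $1$. Since $\sigma>0$ on $\overline{B_1}$, the remaining points have density at most $CD$. Put
$$D_x=\sum_{y\in Y}\sum_{y'\in Y\setminus\{y\}}\frac{\sigma(y-y')}{(1+|y-x|)^{d+1}}+\int\frac{|\eta*Y(z)-1|^2}{(1+|z-x|)^{d+1}}\,dz.$$
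The sum $\sum^*D_x$ over isolated points is at most $CD$. So it suffices to prove $\min\{e(x),1\}^2\le C_RD_x$.

We first show that $e(x)\to0$ as $D_x\to0$. Consider sets $Y_k\ni0$ for which $D_0\to0$. By Lemma \ref{strict}, in each ball they are eventually $1$-separated, and their distances approach $\RR$. So a subsequence converges locally to a set $Y_\infty\ni0$ with all distances in $\RR$. Since $\eta\ge0$ and $\eta(0)>0$, the integral in $D_0$ gives $\#(Y_k\cap B(z,1))\le C(1+|z|)^{(d+1)/2}$. Hence $\eta*Y_k\to\eta*Y_\infty$ locally uniformly, and $\eta*Y_\infty\equiv1$.

Scalar products in $Y_\infty$ are integers, so $Y_\infty$ generates an even integral lattice $L$. From $\eta*L\ge1$ we see that $L$ has full rank and covolume at most one. Being integral, it is unimodular, and Poisson summation gives $\eta*L\equiv1$. This forces $Y_\infty=L$. By the classification, $Y_\infty=Q\Lambda$ for some $Q\in O(d)$, and thus $e(0)\to0$. Applied to a constant sequence, this argument also settles the case $D=0$.

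Suppose now that $e(x)$ is small, and let $\phi$ realize it. By Lemma \ref{strict}, each distance $|\phi(a)-\phi(a')|$ differs from $|a-a'|$ by at most $C_R\sqrt{D_x}$. The same holds for $(\phi(a)-x)\cdot(\phi(a')-x)$ and $a\cdot a'$. By polar decomposition, the linear map $b_j\mapsto\phi(b_j)-x$ is within $C_R\sqrt{D_x}$ of some $Q\in O(d)$. Taking scalar products with the basis $Qb_j$ gives $|\phi(a)-x-Qa|\le C_R\sqrt{D_x}$ for all $a\in\Lambda\cap B_R$.
\end{proof}

By this lemma, smooth local quantities differ from their lattice values by $O(\sqrt D)$ in quadratic mean. We need the stronger fact that their \emph{averages} differ by $O(D)$.

Fix $R$, and a small $\delta>0$ depending only on $\Lambda$ and its basis. Call $x$ \emph{regular} if $e(x)<\delta$. Regular points are isolated. They form a set $Y'$, whose density $\rho'$ satisfies $1-\rho'\le CD$. For $x\in Y'$ choose, periodically in $x$, a matrix $O_x\in O(d)$ realizing $e(x)$. A \emph{frame} is a pair $\x=(x,Q)$ with $x\in Y'$ and $Q\in O_x\GG$. Periodic functions of frames are averaged by
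$$\E\Phi=\frac1{\#\GG}\ssum_{x\in Y'}\ \sum_{g\in\GG}\Phi(x,O_xg),\qquad\E1=\rho'.$$
Let $\psi$ be a $C^2$ function on $\R^d\times O(d)$ with $\psi(z,Qg)=\psi(z,Q)$ for all $g\in\GG$, and suppose that
$$\|\psi\|:=\max_{j\le2}\ \sup_{z,Q}\ (1+|z|)^{d+7}|\nabla^j\psi(z,Q)|<\infty.$$
For a frame $\x=(x,Q)$ we set
$$S_\psi(\x)=\sum_{y\in Y'}\psi\big(Q^{-1}(y-x),Q^{-1}O_y\big)-\sum_{a\in\Lambda}\psi(a,I).$$

\begin{lem}\label{stat}
There is a function $\ve(\x)$, independent of $\psi$, such that $\E\ve^2\le CD$ and $|S_\psi|\le C\|\psi\|\ve$. Moreover
$$|\E S_\psi|\le C\|\psi\|D.$$
\end{lem}
\begin{proof}
We use the distance $|x-x'|+\|Q-Q'\|$ on $\R^d\times O(d)$. Distinct frames are separated by a constant independent of $\delta$. For $a\in\Lambda$ put $\x+a=(x+Qa,Q)$; this map is $(1+|a|)$-Lipschitz. Let $\ve_a(\x)$ be the minimum of $\delta$ and the distance from $\x+a$ to the set of frames. If $\ve_a(\x)<\delta$, there is exactly one frame $\x_a=(x_a,Q_a)$ at distance less than $\delta$ from $\x+a$, and we write
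$$Q^{-1}(x_a-x)=a+u_a(\x),\qquad Q^{-1}Q_a=I+U_a(\x).$$
Otherwise we put $u_a=0$, $U_a=0$. In both cases $|u_a|+\|U_a\|\le\ve_a$.

Below, $b$ denotes one of the vectors $\pm b_j$. For small $\delta$ the map $\x\mapsto\x_b$ is injective on its domain, since two frames with the same image are within $2(1+|b|)\delta$ of each other. It commutes with the periods, so it preserves the mass of sets under $\E$. Note also that each $a\in\Lambda$ is a sum of at most $C|a|$ vectors $\pm b_j$.

\emph{Step 1: we prove}
\begin{equation}\label{eps}
\E\ve_a^2\le C(1+|a|)^4D.
\end{equation}
Let $\phi$ be a bijection realizing $e(x)$ together with $Q$, and let $y=\phi(b)$. If $y$ is regular, the points $\phi(b+b_j)\in B(y,R)$ provide $c_j\in\Lambda$ with $|Qb_j-O_yc_j|\le2e(x)+e(y)$. The Gram matrices of $(b_j)$ and $(c_j)$ are integral and close, hence equal. So $c_j=gb_j$ for some $g\in\GG$, and comparison with the frame $(y,O_yg)$ gives
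$$\ve_b(\x)\le C\big(e(x)+\min\{e(y),1\}\big).$$
This is trivially true if $y$ is not regular. Each $y$ arises from boundedly many frames, so Lemma \ref{local} gives $\E\ve_b^2\le CD$. The triangle inequality yields
\begin{equation}\label{sub}
\ve_{a+b}(\x)\le\ve_a(\x_b)+(1+|a|)\ve_b(\x),
\end{equation}
where the first term on the right is omitted if $\x_b$ is undefined. Taking $L^2$ norms and iterating proves \eqref{eps}.

\emph{Step 2: the means $\bar u_a=\E u_a$ and $\bar U_a=\E U_a$ satisfy, for some $\gamma\in\R$,}
\begin{equation}\label{means}
|\bar u_a-\gamma a|+\|\bar U_a\|\le C(1+|a|)^6D.
\end{equation}
By \eqref{eps}, the right side of \eqref{sub} is less than $\delta$ outside a set of frames of mass $C(1+|a|)^4D$. Where it is, we have $\x_{a+b}=(\x_b)_a$, that is,
\begin{align*}
U_{a+b}(\x)&=U_b(\x)+U_a(\x_b)+U_b(\x)U_a(\x_b),\\
u_{a+b}(\x)&=u_b(\x)+u_a(\x_b)+U_b(\x)a+U_b(\x)u_a(\x_b).
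\end{align*}
We sum over these frames. By injectivity, their images under $\x\mapsto\x_b$ miss a set of the same mass as the exceptional one. The quadratic terms are bounded by \eqref{eps}. Therefore
\begin{align*}
\bar U_{a+b}&=\bar U_a+\bar U_b+O((1+|a|)^4D),\\
\bar u_{a+b}&=\bar u_a+\bar u_b+\bar U_ba+O((1+|a|)^5D).
\end{align*}
The symmetry $(x,Q)\mapsto(x,Qg)$ gives $\bar u_{ga}=g\bar u_a$ and $\bar U_{ga}=g\bar U_ag^{-1}$ for $g\in\GG$. In particular $\bar u_{-b}=-\bar u_b$ and $\bar U_{-b}=\bar U_b$. Since $\bar U_0=0$, the choice $a=-b$ shows that $\bar U_b=O(D)$.

Let $L$ be the linear map with $Lb_j=\bar u_{b_j}$. Iteration gives \eqref{means} with $La$ in place of $\gamma a$. As $\bar u_a=g^{-1}\bar u_{ga}$, we may replace $L$ by the mean of $g^{-1}Lg$ over $\GG$. This mean commutes with $\GG$, so it is a scalar $\gamma$.

\emph{Step 3: expansion of $S_\psi$.} Fix $\x$. The points $x_a$ which are defined are distinct. Given $y\in Y'$, choose $a\in\Lambda$ with $|Q^{-1}(y-x)-a|\le\sqrt2$, and suppose that $\x_{a+c}$ is defined for all $c\in\Lambda$ with $|c|\le2$. Since $x_a$ is regular, $|y-x_a-Q_ac|<\delta$ for one such $c$. Then $|y-x_{a+c}|\le5\delta$, so $y=x_{a+c}$.

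Thus every regular point which is not an $x_a$ lies within distance $4$ of some $x+Qa$ with $\ve_a(\x)=\delta$. Each such $a$ accounts for boundedly many regular points. Extend $\psi$ to matrices near $O(d)$ by projection. Taylor's formula for the matched terms then gives
\begin{equation}\label{taylor}
\Big|S_\psi-\sum_ad\psi(a,I)[u_a,U_a]\Big|\le C\|\psi\|\sum_a(1+|a|)^{-d-7}\ve_a^2.
\end{equation}
The first assertion follows with $\ve=\sum_a(1+|a|)^{-d-7}\ve_a$. Averaging \eqref{taylor} and using \eqref{eps} and \eqref{means}, we get
\begin{equation}\label{dil}
\E S_\psi=\gamma\sum_aa\cdot\nabla_z\psi(a,I)+O(\|\psi\|D).
\end{equation}

\emph{Step 4: $\gamma=O(D)$.} Since $\eta*Y'$ is bounded,
$$|\eta*Y'-1|^2\le2|\eta*Y-1|^2+C\,\eta*(Y\setminus Y'),$$
and so $\av{|\eta*Y'-1|^2}\le CD$. Take $\psi=\eta*\eta$, independent of $Q$. By Poisson summation $\sum_a\psi(ta)=t^{-d}$ for $t$ near $1$. Hence the sum in \eqref{dil} equals $-d$, while
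$$\E S_\psi=\av{(\eta*Y')^2}-\rho'=\av{|\eta*Y'-1|^2}+\rho'-1=O(D).$$
Thus $\gamma=O(D)$, and \eqref{dil} concludes the proof for every $\psi$.
\end{proof}

We can now return to the compliance.

\begin{prop}\label{key}
There is $\alpha_0\in(0,1/32)$ with the following property. Let $0<\alpha<\alpha_0$, and let $X$ be a periodic set of density at most one, with a period lattice $\Pi$ whose nonzero vectors are longer than $1$. Then some $\Pi$-periodic set $Y\subset X$ satisfies
$$\tau(\alpha,X)\ge\tau(\alpha,\Lambda)+\tfrac12c_0D(Y).$$
\end{prop}
\begin{proof}
We shall choose $T\ge1$, then $s\in(0,1/4)$, and then $\alpha_0<s/8$, all independent of $X$. Let $Y$ be a maximal $\Pi$-periodic subset of $X$ with mutual distances at least $s$. We use the notation $\rho$, $D$, $Y'$, $\E$ for this set. We first build a test function for $Y$, and then correct it near $X\setminus Y$.

\emph{Step 1: an identity.} Put
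$$K=\int_0^Tp_t\,dt,\qquad J=G-K,\qquad K_\alpha=K-k_\alpha=\min\{G,G(\alpha)\}-J.$$
The function $J$ is smooth, with $0\le J\le C$. Hence $K_\alpha\ge0$ for small $\alpha$. Let $H=K_\alpha*Y$, $P=p_T*Y$ and $\nu=\nu_\alpha*Y$, so that $-\Delta H=\nu-P$. Set $c=G(\alpha)+W+T$.

Suppose that $w\in H^1(\R^d/\Pi)$ is such that $v=c-H+w$ vanishes on $Y+B_\alpha$. Then $\av{\nu w}=\av{\nu H}-c\rho$, and expanding $\JJ$ gives
$$\JJ(v)=2c(1-\rho)-2\av H+\av{(\nu+P)H}+\NN_Y(w),\qquad\NN_Y(w):=\av{2(1-P)w-|\nabla w|^2}.$$
The third term is $\rho V_\alpha(0)+E_{V_\alpha}(Y)$, where $V_\alpha=(\nu_\alpha+p_T)*K_\alpha$. From $\nu_\alpha=\delta_0+\Delta k_\alpha$ and $\Delta K=p_T-\delta_0$ we find
$$V_\alpha=V-k_\alpha-\nu_\alpha*k_\alpha,\qquad V=K+p_T*K=\int_0^{2T}p_t\,dt.$$
So $V_\alpha=V$ outside $B_{2\alpha}$, and
\begin{equation}\label{id}
\JJ(v)=2c(1-\rho)+c'\rho+E_V(Y)+\NN_Y(w).
\end{equation}
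Here $c'=V_\alpha(0)-2\int K_\alpha$ does not depend on $Y$, and $|c'-G(\alpha)|\le C_T$.

Let $H_\Lambda$ and $P_\Lambda$ correspond to $Y=\Lambda$. Proposition \ref{cell} gives
$$u_\Lambda=c-H_\Lambda+w_\Lambda,\qquad w_\Lambda=w_0-\int_T^\infty(p_t*\Lambda-1)\,dt.$$
The function $w_\Lambda$ is $\GG$-invariant. Expanding the integral in Fourier series, we get $[w_\Lambda]\le C\beta$, where $\beta=\alpha^2+e^{-T}$. We subtract from \eqref{id} the same identity for $u_\Lambda$ and apply Lemma \ref{lp}:
\begin{equation}\label{diff}
\JJ(v)\ge\tau(\alpha,\Lambda)+(G(\alpha)-C_T)(1-\rho)+c_0D+\NN_Y(w)-\NN_\Lambda(w_\Lambda).
\end{equation}
We take $w=w_1+w_2$, where $w_1$ imitates $w_\Lambda$ and $w_2$ restores the boundary condition.

\emph{Step 2: transplanting $w_\Lambda$.} Let $\vartheta$ be the indicator function of the Voronoi cell of $\Lambda$, mollified by a radial kernel supported in $B_{1/8}$. Then $\vartheta*\Lambda=1$, and $\vartheta$ vanishes within distance $1/2$ of $\Lambda\setminus\{0\}$. The function $q=\vartheta w_\Lambda$ is $\GG$-invariant and supported in $B_2$. Its norms in $H^1$, $L^\infty$ and $C^4(\R^d\setminus B_{1/8})$ are at most $C\beta$, and $q*\Lambda=w_\Lambda$. Define
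$$w_1=\sum_{y\in Y'}q\big(O_y^{-1}(\cdot-y)\big),\qquad\text{so that }\|w_1\|_\infty\le C\beta.$$
We claim that
\begin{equation}\label{w1}
|\NN_Y(w_1)-\NN_\Lambda(w_\Lambda)|\le CT^4\beta D,
\end{equation}
with $C$ independent of $s$.

First, $\av{w_1}=\rho'\av{w_\Lambda}$. Next, the points of $Y\setminus Y'$ contribute at most $C\beta D$ to $\av{Pw_1}$ in absolute value. The regular points contribute $\rho'\av{P_\Lambda w_\Lambda}+\E S_\psi$, where $\psi=p_T*q$ and $\|\psi\|\le CT^4\beta$.

For the gradient term, write $q=q_1+q_2$ with $q_1=\chi_{1/8}q$. The copies of $q_1$ at different regular points have disjoint supports, and $\|q_2\|_{C^4}\le C\beta$. Therefore $\av{|\nabla w_1|^2}=\rho'\av{|\nabla w_\Lambda|^2}+\E S_\psi$, where now
$$\psi(z,Q)=\int\nabla(2q_1+q_2)(t)\cdot\nabla_t\big[q_2(Q^{-1}(t-z))\big]\,dt,\qquad\|\psi\|\le C\beta^2.$$
Lemma \ref{stat} and $1-\rho'\le CD$ give \eqref{w1}.

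\emph{Step 3: the boundary condition on $Y+B_\alpha$.} For a frame $\x=(x,Q)$ and $z\in B_{1/4}$ put
\begin{gather*}
H_\x(z)=H(x+Qz)-H_\Lambda(z),\qquad P_\x(z)=P(x+Qz)-P_\Lambda(z),\\
w_\x(z)=w_1(x+Qz)-w_\Lambda(z).
\end{gather*}
In each difference the terms centred at $x$ and at $0$ cancel. For fixed $z$, the remaining regular points and lattice points contribute $S_\psi(\x)$, where $\psi(y,O)$ is $1-\chi_{1/2}(y)$ times $K(z-y)$, $p_T(z-y)$ or $q(O^{-1}(z-y))$, respectively. These functions $\psi$ and their first derivatives in the parameter $z$ have norm at most $C_T$.

The points of $Y\setminus Y'$ contribute at most $C_T\sum_{y\in Y\setminus Y'}(1+|x-y|)^{-d-1}$ in $C^1(B_{1/4})$. This quantity is bounded by $C_{T,s}$, and its average under $\E$ is at most $C_TD$. By Lemma \ref{stat}, each $\Phi_\x\in\{H_\x,P_\x,w_\x\}$ therefore satisfies
\begin{equation}\label{Phi}
\E\|\Phi_\x\|^2_{C^1(B_{1/4})}+\|\E\Phi_\x\|_{C^1(B_{1/4})}\le C_{T,s}D.
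\end{equation}

Near a regular point we set $w_2(x+Qz)=\chi_\alpha(z)m_\x(z)$, with $m_\x=H_\x-w_\x$. By $\GG$-invariance this does not depend on the frame at $x$. Near $x\in Y\setminus Y'$ we set $w_2(x+z)=\chi_\alpha(z)m_x(z)$, with
$$m_x(z)=G(\alpha)-c-J(z)+\sum_{y\in Y\setminus\{x\}}K(x+z-y)-w_1(x+z).$$
Here $\|m_x\|_{C^1(B_{s/2})}\le C_{T,s}$. Elsewhere $w_2=0$. The balls $B(x,2\alpha)$, $x\in Y$, are disjoint, and $\|w_2\|_\infty\le C_{T,s}$. Since $H_\Lambda-w_\Lambda=c$ on $B_\alpha$, the function $v=c-H+w_1+w_2$ vanishes on $Y+B_\alpha$.

We now estimate
$$\NN_Y(w_1+w_2)-\NN_Y(w_1)=\av{2(1-P)w_2-2\nabla w_1\cdot\nabla w_2-|\nabla w_2|^2},$$
using $\|\chi_\alpha m\|_{H^1}\le C\alpha\|m\|_{C^1}$. The points of $Y\setminus Y'$ contribute at most $C_{T,s}\alpha D$ in absolute value. The regular points contribute
$$\E\int\Big(2(1-P_\Lambda-P_\x)\chi_\alpha m_\x-2\nabla(w_\Lambda+w_\x)\cdot\nabla(\chi_\alpha m_\x)-|\nabla(\chi_\alpha m_\x)|^2\Big)dz.$$
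The terms containing $1-P_\Lambda$ and $w_\Lambda$ depend only on $\E m_\x$. All the others are quadratic in $H_\x,P_\x,w_\x$. By \eqref{Phi},
\begin{equation}\label{w2}
|\NN_Y(w_1+w_2)-\NN_Y(w_1)|\le C_{T,s}\,\alpha D.
\end{equation}

Fix $T$ so that $CT^4e^{-T}\le c_0/4$ in \eqref{w1}. By \eqref{diff}, \eqref{w1} and \eqref{w2}, there is $A>0$, depending on $T$ but not on $s$, such that
\begin{equation}\label{forY}
\JJ(v)\ge\tau(\alpha,\Lambda)+(G(\alpha)-A)(1-\rho)+\tfrac12c_0D
\end{equation}
whenever $\alpha$ is small enough in terms of $s$.

\emph{Step 4: the points of $X\setminus Y$.} Since $K_\alpha\ge0$, we may enlarge $A$, still independently of $s$, so that
\begin{equation}\label{up}
v\le G(\alpha)+A-G\big(\max\{\alpha,\dist(\cdot,Y)\}\big)+w_2.
\end{equation}
Choose $\ell<1/2$ with $G(\ell)\ge6A+4$, and then $s$ with $G(\ell+s)\ge\frac34G(\ell)$. By maximality, every $x\in X\setminus Y$ is within distance $s$ of $Y$. For small $\alpha$ we thus have
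$$v\le M:=G(\alpha)+A-\tfrac34G(\ell)\quad\text{on }\overline{B(x,\ell)}.$$
This follows at once from \eqref{up} where $w_2=0$. Where $w_2\neq0$ it follows because $\dist(\cdot,Y)<2\alpha$ and $G(2\alpha)-C_{T,s}\to\infty$.

Replace $v$ by $v^+$, which does not decrease $\JJ$. Then, successively for each $x\in(X\setminus Y)/\Pi$, replace the function in $B(x,\ell)$ by its minimum with
$$M\,\frac{(G(\alpha)-G(\cdot-x))^+}{G(\alpha)-G(\ell)}.$$
The latter equals $M$ on $\partial B(x,\ell)$ and $0$ on $B(x,\alpha)$. So the final function is admissible for $\tau(\alpha,X)$. Each replacement increases the Dirichlet integral by at most $M^2/(G(\alpha)-G(\ell))$, and lowers the integral of the function by at most $M\int k_\ell/(G(\alpha)-G(\ell))$. As $\alpha\to0$, its total cost is at most
$$\frac{M^2+M\ell^2/d}{G(\alpha)-G(\ell)}=G(\alpha)+2A-\tfrac12G(\ell)+\frac{\ell^2}d+o(1)\le G(\alpha)-A.$$
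The density of $X\setminus Y$ is at most $1-\rho$, so \eqref{forY} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cryst}]
(a) Passing to a sublattice of the periods, we may apply Proposition \ref{key}. If equality holds, then $D(Y)=0$. So $Y$ is isometric to $\Lambda$ by Lemma \ref{local}, and $X=Y$ by comparison of densities.

(b) For $t>1$ and large $n$, at most $n$ points of $tn^{-1/d}\Lambda$ lie within distance $\alpha n^{-1/d}$ of $I^d$. Use them as centres. By the maximum principle the solution is bounded by the periodic one, so $\theta(\alpha)\le t^2\tau(\alpha/t,\Lambda)$. Letting $t\to1$ gives $\theta(\alpha)\le\tau(\alpha,\Lambda)$.

Conversely, let $\Sigma_n\in\A(\alpha,n)(I^d)$. Cover $\partial I^d$ by $o(n)$ auxiliary balls of the same radius, for a total of $n'=n+o(n)$ balls. Repeat all centres $\Z^d$-periodically and dilate by $(n')^{1/d}$. We obtain a periodic set $X_n$ of density at most one, and the radius becomes $\alpha'_n=\alpha(n'/n)^{1/d}\to\alpha$. The periodic maximizer vanishes near the faces of the period cube. After rescaling it is therefore admissible for $\Sigma_n$, and for large $n$
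\begin{equation}\label{last}
(n')^{2/d}\CC(\Sigma_n,1)\ge\tau(\alpha_n',X_n)\ge\tau(\alpha_n',\Lambda)+\tfrac12c_0D(Y_n),
\end{equation}
with $Y_n\subset X_n$ given by Proposition \ref{key}. Hence $\theta(\alpha)\ge\tau(\alpha,\Lambda)$. The expansion \eqref{exp} was proved in Proposition \ref{cell}.

(c) It suffices to consider large $R$ and small $\ve$. For a minimizing sequence, \eqref{last} gives $D(Y_n)\to0$. So only $o(n)$ centres per period, counted with multiplicity, are discarded in passing to $Y_n$. By Lemma \ref{local}, all but $o(n)$ points of $Y_n$ per period satisfy $e(x)<\ve/2$. These points are isolated, so only $o(n)$ of them lie within distance $R+1$ of a discarded or auxiliary centre. Since $n'/n\to1$, all the others have the stated property.
\end{proof}

\end{document}
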